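# A SHARP LIMIT ON THE GAIN OF HAAR AVERAGING OVER NEAREST-POSE RETRIEVAL ON A GROUP ORBIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-orbit modern Hopfield networks reconstruct a memory by averaging over its poses, and this average has been reported to outperform the single nearest pose. We determine how large such a gain can be when the query is a random stored pose plus isotropic Gaussian noise of variance $1/\beta$. For one fully observed unit-norm orbit of any compact group in $\mathbb R^d$, the ratio of the two mean squared errors is at most $C\sqrt{n/\log n}$, where $n=2+\min\{\beta,d\}$. For every $\beta$ and $d$, some orbit attains this bound up to a constant. With unrestricted frequencies and noise level, $\mathrm{SO}(2)$ orbits reach the order $\sqrt{d/\log d}$, whereas one fixed-correspondence $\mathrm{SO}(3)$ prototype never exceeds ratio $3$. With hidden coordinates, or with two equally weighted orbits, the largest ratio over all dimensions is $e^{\Theta(\beta)}$ for large $\beta$.

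## 1 INTRODUCTION

Anonymous (2027) introduces Group-Orbit Modern Hopfield Networks (G-MHNs), which store each object as the orbit of a prototype and retrieve a weighted Haar average of poses. The main empirical result is a reduction of 10.8–22.8% in root mean squared deviation (RMSD) against nearest-pose Procrustes retrieval. The accompanying theory certifies recovery of an object's identity, but it does not compare the two reconstructions. This leaves open how much more a richer group, a different prototype, or a better recurrent rule could gain.

Two familiar facts suggest that the gain is small. Sampling a pose from the posterior costs exactly twice the squared error of the posterior mean, and one might expect the most probable pose to do as well as a sampled one. On a finite orbit, the nearest pose also minimizes the probability of error. However, it is chosen by the height of a single posterior peak, while squared error depends on the total mass near each peak.

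We show that the resulting loss is unbounded, and we find its exact order. Both readouts always receive the same query, at the same noise level.

Our contributions, all for stored memories under isotropic Gaussian noise, are:

- **A sharp gain law.** For one fully observed unit-norm orbit, the largest error ratio is $\Theta(\sqrt{n/\log n})$ with $n=2+\min\{\beta,d\}$. The upper bound has no additive term and needs no separation, smoothness, or finiteness. It limits the gain of every readout, including every $T$-step update.
- **A separation of the two continuous backends.** For one prototype, multi-frequency $\mathrm{SO}(2)$ attains the largest possible order in $d$, using large frequencies and small noise. Fixed-correspondence $\mathrm{SO}(3)$ has ratio at most $3$, even on hidden atoms.
- **The boundary of the law.** Hidden coordinates, or a second orbit of equal weight, each allow a ratio $e^{\Theta(\beta)}$ in dimension $O(\beta)$ when $\beta$ is large.

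## 2 RELATED WORKS

The G-MHN update extends the softmax retrieval of Ramsauer et al. (2021), and nearest-pose retrieval is maximum likelihood over an orbit. Maximum likelihood can have suboptimal squared error over general sets (Birgé & Massart, 1993; Chatterjee, 2014; Aolaritei et al., 2025), and for convex sets this is due to bias (Kur et al., 2023). On finite transitive sets it is minimax for exact recovery (Krishnamurthy, 2016). The closest general comparison we know is that of Zadik (2026), who integrates the maximum-likelihood and Bayes errors over all signal strengths to prove the majorizing measure theorem; see also Pathak & Zhivotovskiy (2026). We use the posterior-sample coupling from Zadik's argument and a variant of the Wills functional inequality (Vitale, 1996). Integrated comparisons do not bound the ratio at a given noise level, which is our subject.

In coding theory, finite orbits are group codes (Slepian, 1968), and the two readouts correspond to block and bitwise decoding. Kudekar et al. (2016) compare their thresholds for Reed–Muller codes. Our construction combines three classical ideas: the difference between exact and min-sum parity updates (Hagenauer et al., 1996), the rate loss of mismatched decoding (Merhav et al., 1994), and the square-root width of the coding transition (Polyanskiy et al., 2010). Here the mismatch arises inside an exact maximum-likelihood decoder. We know of no earlier determination of the worst-case ratio at equal noise, even for binary linear codes.

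## 3 MEAN AND NEAREST-POSE RETRIEVAL

### 3.1 One fully observed orbit

Let a compact group $G$ act orthogonally on $\mathbb R^d$. Let $\mathcal M$ be the orbit of a unit vector that is not fixed by $G$, and let $\nu$ be its invariant probability measure. The query is

$$x=X+\beta^{-1/2}\eta,\qquad X\sim\nu,\quad \eta\sim\mathcal N(0,I_d), \tag{1}$$

with $X$ and $\eta$ independent. The Haar update at inverse temperature $\beta$ is

$$Z(x)=\int e^{\beta\langle z,x\rangle}\nu(dz),\qquad p_x(dz)=\frac{e^{\beta\langle z,x\rangle}}{Z(x)}\nu(dz),\qquad F(x)=\int z\,p_x(dz). \tag{2}$$

The nearest pose $\hat z(x)$ maximizes $\langle z,x\rangle$ over $\mathcal M$. It is unique for almost every $x$, since the maximum is convex in $x$ and each maximizer is a subgradient. We break ties measurably and put

$$R_{\rm near}=\mathbb E\|\hat z(x)-X\|^2,\qquad R_{\rm mean}=\mathbb E\|F(x)-X\|^2,\qquad \mathrm{Gain}=\frac{R_{\rm near}}{R_{\rm mean}}. \tag{3}$$

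The measure $p_x$ is the posterior law of $X$. Hence no function of the query has smaller error than $F$, and $\mathrm{Gain}\ge1$. By equivariance, both errors are unchanged if we condition on $X$.

### 3.2 Masks and banks

For completion, let $G$ act orthogonally on each summand of $\mathbb R^d\oplus\mathbb R^{d'}$. Draw $(X,X')$ from one of $M$ equally weighted orbits, with $\|X\|=1$ and $X'$ nonconstant. The query is again $X+\beta^{-1/2}\eta$, but error is measured on $X'$. The mean readout is $\mathbb E[X'\mid x]$. The nearest-pose readout is the second component of a stored pair whose first component is closest to $x$. Taking $X'=X$ gives a fully observed bank.

### 3.3 The energy gap

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. In the setting of Section 3.1, define

$$D(z,u)=\tfrac\beta2\|z-u\|^2,\qquad \alpha=D(\hat z(x),X),\qquad m=\beta R_{\rm mean},$$

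$$\Theta(x)=\beta\langle\hat z(x),x\rangle-\log Z(x),\qquad \theta=\Theta(x)-\mathbb E\Theta(x). \tag{4}$$

The quantity $\Theta/\beta$ is the difference between the Hopfield energy and its zero-temperature limit.

**Proposition 1 (Energy-gap concentration).** *For one fully observed orbit and every $\lambda\ge1$,*

$$\mathbb E e^{\lambda\theta}\le e^{\lambda^2m},\qquad\qquad \mathbb E\log(1+\alpha)\le12m. \tag{5}$$

Both right-hand sides involve only the error of the mean readout. Appendix A gives the proof.

## 4 GAIN GUARANTEES

**Theorem 1 (Sharp gain law).** *Let $d\ge1$, $\beta>0$, and $n=2+\min\{\beta,d\}$. Then*

$$c\sqrt{\frac n{\log n}}\ \le\ \sup\mathrm{Gain}\ \le\ C\sqrt{\frac n{\log n}}, \tag{6}$$

*where the supremum is over all compact groups and all single, fully observed unit-norm orbits in $\mathbb R^d$. Finite abelian groups suffice for the lower bound.*

In terms of root mean squared error, the best possible improvement is therefore a factor of order $(n/\log n)^{1/4}$.

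For the upper bound, we move the noise along a path on which the nearest-pose error can only grow. If that error is much larger than the posterior error, the energy gap rises quickly along the path, which Proposition 1 forbids. Moving the noise against the memory gives the bound in $\beta$, and dilating it gives the bound in $d$. Appendix B proves the upper bound and Appendix C the lower bound.

**Corollary 1 (Block versus bitwise decoding).** *Consider nonzero binary linear codes of length $d\ge2$ on the binary-input Gaussian channel. Divide the code-bit error rate of block maximum-likelihood decoding by that of optimal bitwise decoding. The supremum of this ratio over codes and noise levels is $\Theta(\sqrt{d/\log d})$.*

**Theorem 2 (Continuous backends).**

1. *For $d\ge2$, the supremum of $\mathrm{Gain}$ over all orthogonal representations of $\mathrm{SO}(2)$ on $\mathbb R^d$, all single fully observed orbits, and all $\beta$ is $\Theta(\sqrt{d/\log d})$.*
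2. *Let $\mathrm{SO}(3)$ rotate one prototype made of corresponded three-dimensional vector channels. For any choice of observed and scored channels as in Section 3.2, and every $\beta$, we have $\mathrm{Gain}\le3$. Moreover, $\mathrm{Gain}\to2$ as $\beta\to0$.*

Thus, for one stored conformation, matrix-Fisher averaging reduces root mean squared error by at most $1-3^{-1/2}\approx42.3\%$. The Fourier/Bessel backend has no such ceiling. Appendix D proves both parts.

## 5 EXTREMAL CONSTRUCTIONS

### 5.1 Split-symbol orbits

For a prime $p$, write $\omega(a)=e^{2\pi ia/p}$ for $a\in\mathbb F_p$. Given a matrix $H$ over $\mathbb F_p$ with $N+k$ columns, define

$$\Gamma=\{(w,b,b')\in\mathbb F_p^N\times\mathbb F_p^k\times\mathbb F_p^k:\ (w,b+b')\in\ker H\}. \tag{7}$$

This group acts coordinatewise on $\mathbb C^{N+2k}$ through $\omega$. We store the orbit of the all-ones vector. Each word of $\ker H$ thus has $N$ *plain* symbols and $k$ symbols that are *split* into two shares. For this construction we leave the orbit unnormalized and use unit noise variance per real coordinate.

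**Proposition 2 (Split-symbol orbits).** *There are absolute constants $c,c_0,p_0,N_0>0$ with the following property. Let $N\ge N_0$ and $\sqrt{N\log N}\le k\le c_0N$. Let $p$ be a prime with $\log p\le\sqrt N$ and either $p=2$ or $p\ge p_0$. Then some $H$ gives $|\Gamma|\le p^ke^N$, and the errors on the $N$ plain coordinates satisfy*

$$R^{\rm plain}_{\rm near}\ge N/20,\qquad\qquad R^{\rm plain}_{\rm mean}\le32Ne^{-ck^2/N}. \tag{8}$$

The mean readout sums over the ways of splitting a symbol, while the nearest pose keeps only the best split. This loses a constant amount of information per split symbol, and we place the code rate inside the resulting gap. The shares cost the mean readout at most $2k$ in squared error. Balancing this against Eq. (8) gives $k\asymp\sqrt{N\log N}$, which explains the logarithm in Theorem 1.

### 5.2 Boundary of the single-orbit law

**Theorem 3 (Masks and banks).** *In the setting of Section 3.2,*

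$$\mathrm{Gain}\le\frac{4M}{\overline\Phi(\sqrt\beta)}\le CMe^{\beta}, \tag{9}$$

*where $\overline\Phi$ is the standard normal upper tail. For all sufficiently large $\beta$, the bound $\mathrm{Gain}\ge e^{c\beta}$ is attained in total dimension $O(\beta)$ by each of the following:*

1. *one orbit, with error measured on hidden coordinates;*
2. *two equally weighted, fully observed orbits.*

Neither the single-orbit assumption nor full observation can therefore be dropped from Theorem 1. Appendix E gives the proof.

## 6 CONCLUSION

On one fully observed unit-norm orbit under Gaussian noise, the largest possible improvement in mean squared error over nearest-pose retrieval is a factor of order $\sqrt{n/\log n}$. The Haar mean attains it on suitable orbits. The two continuous G-MHN backends lie at opposite ends of the possible range.

These results concern queries drawn from the stored bank. The rMD17 experiment of Anonymous (2027) uses 32 prototypes and targets outside the bank, so our bounds do not apply directly to its numbers. Our extremal codes are obtained probabilistically, and the $\mathrm{SO}(2)$ examples use very large frequencies and very small noise. The sharp dependence on bandwidth and the exact matrix-Fisher constant in $[2,3]$ remain open.

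## REFERENCES

Anonymous. Group-orbit modern Hopfield networks. Submitted to ICLR, 2027.

L. Aolaritei, M. I. Jordan, R. Pathak, and A. Ulichney. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354, 2025.

L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97, 1993.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42, 2014.

J. Hagenauer, E. Offer, and L. Papke. Iterative decoding of binary block and convolutional codes. *IEEE Transactions on Information Theory*, 42, 1996.

A. Krishnamurthy. Minimax structured normal means inference. In *ISIT*, 2016. arXiv:1506.07902.

S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, and R. Urbanke. Comparing the bit-MAP and block-MAP decoding thresholds of Reed–Muller codes on BMS channels. arXiv:1601.06048, 2016.

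G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai. On information rates for mismatched decoders. *IEEE Transactions on Information Theory*, 40, 1994.

R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56, 2010.

H. Ramsauer et al. Hopfield networks is all you need. In *ICLR*, 2021.

D. Slepian. Group codes for the Gaussian channel. *Bell System Technical Journal*, 47, 1968.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24, 1996.

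I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

## APPENDIX CONTENTS

Appendix A proves Proposition 1, and Appendix B derives the upper bound in Theorem 1. Appendix C proves Proposition 2, the matching lower bound, and Corollary 1. Appendices D and E prove Theorems 2 and 3.

## A ENERGY-GAP CONCENTRATION

We use the Gibbs variational formula

$$\log\int e^f\,dP=\sup_Q\Big[\int f\,dQ-\mathrm{KL}(Q\|P)\Big].$$

We also use the inequality of Talagrand (1996): every law $Q$ on $\mathbb R^d$ admits a coupling of $\eta'\sim Q$ and $\eta\sim\mathcal N(0,I_d)$ with $\frac12\mathbb E\|\eta'-\eta\|^2\le\mathrm{KL}(Q\|\mathcal N(0,I_d))$. Together they give, for Lipschitz $f$,

$$\log\mathbb Ee^{f(\eta)}\le\mathbb E\sup_y\big[f(\eta+y)-\tfrac12\|y\|^2\big]. \tag{A.1}$$

*Proof of Proposition 1.* For $u\in\mathcal M$ and $\kappa>0$, let

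$$W_\kappa(u,\eta)=\max_{z\in\mathcal M}\big[\sqrt\beta\langle z-u,\eta\rangle-\kappa D(z,u)\big].$$

By transitivity, $w=\mathbb EW_1(u,\eta)$ does not depend on $u$. Since poses have unit norm, $D(z,u)=-\beta\langle z-u,u\rangle$, and so $W_1(X,\eta)=\beta\langle\hat z-X,x\rangle$. It follows that

$$\mathbb E\Theta=w+\mathcal I, \tag{A.2}$$

where $\mathcal I=\mathbb E\log\frac{dp_x}{d\nu}(X)$ is the mutual information of $X$ and $x$.

Apply Eq. (A.1) to $f=\lambda W_{1+\lambda}(u,\cdot)$. For each $z$, the supremum over $y$ adds $\lambda^2D(z,u)$. Hence $\log\mathbb Ee^{\lambda W_{1+\lambda}(u,\eta)}\le\lambda w$. Define

$$V_\lambda(u,x)=W_{1+\lambda}\big(u,\sqrt\beta(x-u)\big)-w.$$

Since $p_x$ is the conditional law of $X$,

$$\mathbb E\int e^{\lambda V_\lambda(u,x)}p_x(du)=\mathbb Ee^{\lambda V_\lambda(X,x)}\le1. \tag{A.3}$$

Taking $z=\hat z$ in the maximum that defines $V_\lambda$ gives

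$$V_\lambda(u,x)+\log\frac{dp_x}{d\nu}(u)\ge\Theta(x)-w-\lambda D(\hat z,u). \tag{A.4}$$

Let $Q_z$ be the law of a sample from $p_x$, conditional on $X=z$. A posterior sample has marginal law $\nu$ and mean squared error $2R_{\rm mean}$. Transitivity and the data-processing inequality therefore give, for every $z\in\mathcal M$,

$$\int D(z,u)\,Q_z(du)=m,\qquad \mathrm{KL}(Q_z\|\nu)\le\mathcal I.$$

Use the Gibbs formula with $P=\nu$ and $Q=Q_{\hat z}$. By Eqs. (A.2) and (A.4), every continuous $f:\mathcal M\to(0,\infty)$ satisfies

$$\theta-\lambda m+\int\log f\,dQ_{\hat z}\le\log\int f(u)e^{V_\lambda(u,x)}p_x(du). \tag{A.5}$$

This holds for each $x$, so $f$ may depend on $x$.

For $f=1$, Jensen's inequality gives $e^{\lambda\theta-\lambda^2m}\le\int e^{\lambda V_\lambda}dp_x$. The first claim follows from Eq. (A.3).

Next take $\lambda=2$ and $f(u)^2=1+\beta\|u-F(x)\|^2$. By Cauchy–Schwarz, Jensen, and Eq. (A.3), the right side of Eq. (A.5) has expectation at most $\frac12\log(1+m)$. Given $(X,x)$, draw $U\sim Q_{\hat z}$. Then

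$$\mathbb E\log\big(1+\beta\|U-F(x)\|^2\big)\le4m+\log(1+m)\le5m.$$

Write $\hat z-X=(\hat z-U)+(U-F)+(F-X)$. Subadditivity and concavity of $\log(1+\cdot)$ give

$$\log(1+\alpha)\le3D(\hat z,U)+\tfrac32\log\big(1+\beta\|U-F\|^2\big)+\tfrac32\beta\|F-X\|^2.$$

The expectation is at most $3m+\frac{15}2m+\frac32m=12m$. □

**Lemma A.1 (Tails proportional to $m$).** *For $b>0$ and $\lambda\ge\max\{1,1/b\}$,*

$$\mathbb E(\theta-\lambda m-b)_+\le4\lambda e^{-\lambda b}m,\qquad \mathbb E(-\theta-b)_+\le(1+2/b)\,m.$$

*Proof.* Put $\psi(y)=e^y-1-y\ge0$. Proposition 1 and $\mathbb E\theta=0$ give $\mathbb E\psi(\lambda\theta-\lambda^2m)\le\lambda^2m$ for every $\lambda\ge1$.

For $a\ge1$ we have $(y-a)_+\le4e^{-a}\psi(y)$. Taking $a=\lambda b$ proves the first bound. For $y\le0$ we have $\psi(y)\ge y^2/(2+|y|)$, so $(-y-b)_+\le(1+2/b)\psi(y)$ for all $y$. Taking $y=\theta-m\le\theta$ proves the second. □

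## B THE UPPER BOUND

Let $\gamma=\int D(u,X)\,p_x(du)$, so that $\mathbb E\gamma=m$. Since $\mathbb E\alpha=\beta R_{\rm near}/2$, we must show that $\mathbb E\alpha\le Cm\sqrt{n/\log n}$.

### B.1 Two paths through the noise

**Lemma B.1 (Monotone parametrization).** *The pair $(X,\eta)$ can be written as a function of independent variables $\zeta$ and $v$, with $v$ standard exponential, so that the following hold.*

1. *For fixed $\zeta$, the error $\alpha(v)$ is nondecreasing.*
2. *There is a deterministic function $h>0$ such that, for fixed $\zeta$ and $v'<v''$,*
$$\theta(v'')-\theta(v')\ge\int_{v'}^{v''}\frac{\alpha(v)-\gamma(v)}{h(v)}\,dv. \tag{B.1}$$
3. *There is $v_0\asymp1$ such that, for all $v,v'\ge v_0$,*
$$h(v)\le C(\sqrt{nv}+v),\qquad h(v')\le C\max\{1,v'/v\}\,h(v). \tag{B.2}$$

*Proof.* Put $S(z)=\sqrt\beta\langle z-X,\eta\rangle-D(z,X)$. Then $\Theta=\max S-\log\int e^Sd\nu$.

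In each of the two cases below, we choose a scalar $t$ independent of the remaining variables $\zeta$. We let $v$ be minus the logarithm of its survival function, evaluated at $t$. Then $v$ is standard exponential, and $h=dv/dt$ is the hazard rate of $t$. Since $\Theta$ is locally Lipschitz in $t$, Eq. (B.1) follows once $\partial_t\Theta\ge\alpha-\gamma$ almost everywhere.

**Case $\beta\le d$.** Write $\eta=\eta_\perp-\sqrt\beta\,tX$, where $\eta_\perp\perp X$ and $t\sim\mathcal N(0,1/\beta)$. Then

$$S(z)=\sqrt\beta\langle z,\eta_\perp\rangle-(1-t)D(z,X).$$

The penalty on $D$ decreases with $t$. Comparing maximizers at two values of $t$ shows that $\alpha$ is nondecreasing. Differentiation gives $\partial_t\Theta=\alpha-\gamma$.

Take $v_0=\log2$, which corresponds to $t=0$. For $y=\sqrt\beta\,t\ge0$, the standard normal tail bounds give $h\asymp\sqrt\beta(1+y)$ and $v\asymp1+y^2$. Thus $h\asymp\sqrt{\beta v}$, and Eq. (B.2) holds.

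**Case $d<\beta$.** Write $\eta=e^t\eta_0$ with $\|\eta_0\|=1$. The nearest pose maximizes $\sqrt\beta\langle z-X,\eta_0\rangle-e^{-t}D(z,X)$, so $\alpha$ is again nondecreasing. Now $\partial_tS(z)=S(z)+D(z,X)$, and hence

$$\partial_t\Theta=\Big(\max S-\int S\,dp_x\Big)+\alpha-\gamma\ge\alpha-\gamma.$$

Let $v_0=-\log\Pr(\chi_d^2\ge d)$. This probability lies in $(0,1)$ and tends to $1/2$, so $v_0\asymp1$. The density of $t$ is proportional to $\exp(td-e^{2t}/2)$. For $r=e^{2t}-d\ge0$, we therefore have

$$\frac1h=\int_0^\infty\exp\Big(yd-\frac{d+r}2(e^{2y}-1)\Big)\,\mathrm dy.$$

The quantity $(e^{2y}-1)/2$ is at least $y+y^2$, and is at most $y+2y^2$ when $y\le1/2$. It follows that $h\asymp r+\sqrt d$.

Integrating $\mathrm dv/\mathrm dr=h/(2(d+r))$ gives $v\asymp(1+r/\sqrt d)^2$ for $r\le d$, and $v\asymp r$ for $r\ge d$. Thus $h\asymp\sqrt{vd}+v$, which implies Eq. (B.2). □

### B.2 Summation along the path

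*Proof of the upper bound in Theorem 1.* Set $\ell=\frac18\log n$ and $A=\sqrt{n\ell}$. Note that $\ell\ge c$ and $A/\ell\asymp\sqrt{n/\log n}$. Concavity and Proposition 1 give

$$\mathbb E\min\{\alpha,A\}\le\frac{A}{\log(1+A)}\,\mathbb E\log(1+\alpha)\le C\frac A\ell\,m. \tag{B.3}$$

It remains to bound $\mathbb E(\alpha-A)_+$. Define

$$v_j=v_0+j\ell,\qquad J_j=[v_j,v_{j+1}],\qquad\tau_j=\int_{J_j}\frac{dv}{h(v)}.$$

We have $\Pr(v\in J_j)\ge ce^{-j\ell}$. For $j\ge1$, Eq. (B.2) gives $h\le CjA$ on $J_j$. Therefore

$$\tau_j\ge\frac{c\ell}{jA},\qquad b_j:=\frac{\tau_jA}2\ge\frac{c\ell}j.$$

Monotonicity of $\alpha$ yields

$$\mathbb E(\alpha-A)_+\le\sum_{j\ge1}e^{-(j-1)\ell}\,\mathbb E_\zeta(\alpha(v_j)-A)_+. \tag{B.4}$$

Fix $j\ge1$, $v'\in J_0$, and $v''\in J_{j+1}$. The interval $[v',v'']$ contains $J_j$, on which $\alpha\ge\alpha(v_j)$. By Eq. (B.1),

$$\tau_j(\alpha(v_j)-A)_+\le(\theta(v'')-b_j)_++(-\theta(v')-b_j)_++\int_{v_0}^{v_{j+2}}\frac{\gamma(v)}{h(v)}\,dv. \tag{B.5}$$

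Average this inequality over $\zeta$, and over $v'$ and $v''$ drawn from the exponential law conditioned on their intervals.

For the first term, choose $\lambda=Cj^2$ large enough that $\lambda\ge1$ and $\lambda b_j\ge\max\{1,(j+1)\ell\}$. Lemma A.1 bounds its average by

$$\lambda m+\frac{4\lambda e^{-\lambda b_j}m}{\Pr(v\in J_{j+1})}\le Cj^2m.$$

The same lemma bounds the average of the second term by $C(1+2/b_j)m\le Cjm$. The total contribution of these two terms to Eq. (B.4) is at most

$$C\frac A\ell\,m\sum_{j\ge1}j^3e^{-(j-1)\ell}\le C\frac A\ell\,m. \tag{B.6}$$

For the integral term, Eq. (B.2) gives $1/(\tau_jh(v))\le Cv_{j+2}/(\ell v)$ whenever $v_0\le v\le v_{j+2}$. Also $e^{-(j-1)\ell}\le Ce^{3\ell}e^{-v_{j+2}}$. Since the grid spacing is bounded below,

$$\sum_{j\ge1:\ v_{j+2}\ge v}\frac{e^{-(j-1)\ell}}{\tau_jh(v)}\le\frac{Ce^{3\ell}}\ell\,e^{-v}.$$

The integral term therefore contributes at most

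$$\frac{Ce^{3\ell}}\ell\int_0^\infty\mathbb E_\zeta\gamma(v)\,e^{-v}\,dv=\frac{Cn^{3/8}}\ell\,m\le C\frac A\ell\,m. \tag{B.7}$$

Adding Eqs. (B.3), (B.6), and (B.7) completes the proof. □

## C SPLIT-SYMBOL ORBITS

### C.1 The loss on one symbol

A plain symbol $a$ is observed as $y=\omega(a)+\text{noise}$. A split symbol is observed as $(y,y')=(\omega(b),\omega(a-b))+\text{noise}$, with $b$ uniform. Write

$$L(a,b)=\operatorname{Re}\big(\bar y\,\omega(b)+\bar y'\omega(a-b)\big).$$

Define the scores $g_0$, $g_{\rm soft}$, and $g_{\rm hard}$ of a candidate $a$ as

$$\operatorname{Re}(\bar y\,\omega(a)),\qquad\log\frac1p\sum_be^{L(a,b)},\qquad\max_bL(a,b),$$

respectively, each shifted so that its value at $a=0$ is zero. For each score, let

$$\Psi(t)=\mathbb E\log\frac1p\sum_ae^{tg(a)},$$

where the transmitted symbols and shares are zero. The scores are bounded by $2|y|$ or $2(|y|+|y'|)$, and they are $C$-Lipschitz in the observations, uniformly in $p$.

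By symmetry, $\log p+\Psi(t)$ is the expected logarithmic loss of predicting a uniform symbol with probabilities proportional to $e^{tg(a)}$. The scores $g_0$ and $g_{\rm soft}$ give the true posteriors at $t=1$. Thus $-\Psi_0(1)$ and $-\Psi_{\rm soft}(1)$ are mutual informations, and the Gaussian capacity formula gives

$$-\Psi_0(1)\le\log\tfrac32<0.41,\qquad-\Psi_{\rm soft}(1)\le2\log\tfrac32<1. \tag{C.1}$$

**Lemma C.1 (Uniform mismatch).** *There are $\Delta>0$ and $p_0$ such that, for $p=2$ and every prime $p\ge p_0$,*

$$\min_{1/2\le t\le2}\Psi_{\rm hard}(t)\ge\Psi_{\rm soft}(1)+\Delta,\qquad\Psi_0'(1/2)\le-\Delta,\qquad\Psi_0'(2)\ge\Delta.$$

*Moreover, $\Psi_0(t)\ge\Psi_0(1)$ for all $t$.*

*Proof.* The differences $\Psi_{\rm hard}(t)-\Psi_{\rm soft}(1)$ and $\Psi_0(t)-\Psi_0(1)$ are expected relative entropies between the true posterior and the prediction. The second is positive for $t\ne1$.

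For $p=2$, the unshifted soft and hard scores are $\log\cosh r_\pm$ and $r_\pm$, where $r_\pm=|\operatorname{Re}(y\pm y')|$. Since $\log\cosh$ is not affine, the first difference is positive for every $t$.

As $p\to\infty$, the unshifted scores converge to $\log I_0(r)$ and $r$. Here $I_0$ is the modified Bessel function, $r=|y+\omega\bar y'|$, and $\omega$ ranges over the circle. Almost surely $r$ ranges over a nondegenerate interval, and $\log I_0$ is strictly convex. So the first difference is also positive in the circle model, as is the second for $t\ne1$.

Dominated convergence and the uniform bound on $|\Psi'|$ give uniform convergence of each $\Psi$ on $[1/2,2]$. Compactness now gives the first inequality, and uniform positive gaps for $\Psi_0$ at $t=1/2$ and $t=2$. Convexity of $\Psi_0$ turns these gaps into the derivative bounds. □

### C.2 Choice of the code

*Proof of Proposition 2.* Take $c_0\le1/100$, and set

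$$B=(N+k)\log p+N\Psi_0(1)+k\Psi_{\rm soft}(1)+k\Delta/2,\qquad r=\lceil B/\log p\rceil.$$

Here $B>0$, since each $\Psi$ is at least $-\log p$, and $e^B\le p^r\le pe^B$. Choose $H$ uniformly among $r\times(N+k)$ matrices. Each nonzero word lies in $\ker H$ with probability $p^{-r}$. For two nonproportional words these events are independent.

By symmetry, assume that the zero element of $\Gamma$ is transmitted. All $o(1)$ terms below are uniform in the allowed $p$ and $k$ as $N\to\infty$.

**Size and distance.** Eq. (C.1) gives $p^{N+k-r}\le e^{0.42N}$. By Markov's inequality, $|\Gamma|=p^k|\ker H|\le p^ke^N$ with probability $1-o(1)$.

By Hoeffding's inequality, the fraction of words $a\in\mathbb F_p^{N+k}$ with $\sum_{i\le N}\operatorname{Re}\omega(a_i)\ge0.95N$ is at most $e^{-0.45N}$. A union bound shows that, with probability $1-o(1)$, every nonzero $a\in\ker H$ satisfies

$$\sum_{i\le N}|\omega(a_i)-1|^2\ge N/10. \tag{C.2}$$

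**Soft decoding succeeds.** Let $g_i$ be the plain score for $i\le N$ and the soft score for $i>N$. Decode by maximizing $\sum_ig_i(a_i)$ over $\ker H$. An error requires a nonzero codeword of nonnegative score. Given the noise, this has probability at most $p^{-r}e^\Lambda$, where

$$\Lambda=\sum_i\log\sum_ae^{g_i(a)}.$$

The variable $\Lambda$ has mean $B-k\Delta/2$ and is $C\sqrt N$-Lipschitz in the noise. By Gaussian concentration, the error probability averaged over $H$ is at most

$$\Pr(\Lambda>B-k\Delta/4)+e^{-k\Delta/4}\le2e^{-ck^2/N}.$$

For at least three quarters of the matrices, it is therefore at most $8e^{-ck^2/N}$. A decoding error costs at most $4N$ on the plain coordinates, and the posterior mean does no worse than this decoder. This gives the second bound in Eq. (8).

**Nearest-pose decoding fails.** Let $\tilde g_i$ be the plain score for $i\le N$ and the hard score for $i>N$. The nearest pose corresponds to a word of $\ker H$ that maximizes $S(a)=\sum_i\tilde g_i(a_i)$. Since $S(0)=0$, it is enough to find a codeword of positive score.

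Given the noise, draw independent symbols $a_i$ with probabilities proportional to $e^{t\tilde g_i(a_i)}$. A word $a$ then has conditional probability $e^{tS(a)-\Lambda_t}$, where $\Lambda_t=\sum_i\log\sum_ae^{t\tilde g_i(a)}$. Averaging over both the noise and the word gives

$$\mathbb ES=N\Psi_0'(t)+k\Psi_{\rm hard}'(t).$$

Put $\varepsilon=\Delta/20$, and recall that $|\Psi'_{\rm hard}|\le C$. If $c_0$ is small enough, Lemma C.1 and the intermediate value theorem give $t\in[1/2,2]$ with $\mathbb ES=\varepsilon k$. The same lemma gives $\mathbb E\Lambda_t\ge B+k\Delta/2$.

Both $S$ and $\Lambda_t$ are sums of independent terms of bounded variance. Since $k^2/N\ge\log N$, Chebyshev's inequality shows that, with probability $1-o(1)$,

$$0<S<2\varepsilon k,\qquad\Lambda_t\ge B+k\Delta/2-\varepsilon k.$$

Let $\mathcal W=\{a:0<S(a)<2\varepsilon k\}$. With probability $1-o(1)$ over the noise, the bound on $\Lambda_t$ holds and $\mathcal W$ has conditional probability at least $1/2$. Each word of $\mathcal W$ has conditional probability at most $e^{4\varepsilon k-\Lambda_t}$. Hence

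$$|\mathcal W|\ge\tfrac12e^{\Lambda_t-4\varepsilon k}\ge\tfrac12e^{B+k\Delta/4}.$$

The set $\mathcal W$ is independent of $H$, and it contains at least $|\mathcal W|/p$ pairwise nonproportional nonzero words. By Chebyshev's inequality, $\ker H$ misses all of them with probability at most

$$p^{r+1}/|\mathcal W|\le2p^2e^{-k\Delta/4}=o(1).$$

So for all but an $o(1)$ fraction of the matrices, the nearest pose has a nonzero codeword with probability at least $1/2$. Eq. (C.2) then gives the first bound in Eq. (8).

For large $N$, some $H$ has all of the required properties. □

### C.3 Consequences

*Proof of the lower bound in Theorem 1.* For bounded $n$, the orbit $\{\pm\xi\}$ has $\mathrm{Gain}\ge1$. For large $n$, apply Proposition 2 with $p=2$, $N=\lfloor n/3\rfloor$, and $k=\lceil C\sqrt{N\log N}\rceil$. For a large enough constant $C$, we have $R^{\rm plain}_{\rm mean}\le1$. Estimating the shares by zero costs $2k$. The total errors therefore satisfy

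$$R_{\rm mean}\le3k,\qquad R_{\rm near}\ge N/20. \tag{C.3}$$

Append one fixed coordinate equal to $\sqrt{\beta-N-2k}$, pad with zeros up to real dimension $d$, and divide by $\sqrt\beta$. This produces the model in Eq. (1) and preserves the ratio, which is at least $N/(60k)\asymp\sqrt{n/\log n}$. □

*Proof of Corollary 1.* A binary linear code is an orbit of sign changes in $\{\pm d^{-1/2}\}^d$. The bit error rate of block decoding is $R_{\rm near}/4$.

A sign with posterior mean $\mu$ has posterior variance $1-\mu^2$ and optimal error probability $(1-|\mu|)/2$. The optimal bit error rate therefore lies between $R_{\rm mean}/4$ and $R_{\rm mean}/2$. Theorem 1 gives the upper bound.

For the lower bound, the group $\Gamma$ in Eq. (C.3) is a binary linear code. Discard the imaginary coordinates, which carry only noise, and pad the code with constant bits. □

## D CONTINUOUS BACKENDS

### D.1 Multi-frequency $\mathrm{SO}(2)$

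*Proof of Theorem 2(1).* Theorem 1 gives the upper bound, and $\mathrm{Gain}\ge1$ handles bounded $d$. For large $d$, let $N=\lfloor d/3\rfloor$ and $k=\lceil C\sqrt{N\log N}\rceil$. Choose a prime with $\sqrt N/2\le\log p\le\sqrt N$. Proposition 2 gives a group $\Gamma$ that satisfies Eq. (C.3) and has dimension $q\le k+2\sqrt N\le3k$ over $\mathbb F_p$.

**From $\Gamma$ to a torus.** Let $E$ be an integer $(N+2k)\times q$ matrix whose columns reduce to a basis of $\Gamma$. For $P>0$, consider the torus orbit

$$\vartheta\longmapsto\big(e^{2\pi iE\vartheta},\ Pe^{2\pi ip\vartheta}\big)\in\mathbb C^{N+2k}\oplus\mathbb C^q,\qquad\vartheta\in(\mathbb R/\mathbb Z)^q,$$

with coordinatewise exponentials and unit noise. Its real ambient dimension is at most $2(N+5k)\le d$. The subgroup $T_p=(p^{-1}\mathbb Z/\mathbb Z)^q$ fixes the second block and acts as $\Gamma$ on the first. Let $P\to\infty$ with all other parameters fixed.

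To bound the mean error, estimate the second block by its observation, at cost $2q$. Choose $\hat\vartheta$ so that $e^{2\pi ip\hat\vartheta}$ has the phases of that observation. The distance from $\vartheta-\hat\vartheta$ to $T_p$ tends to zero in probability, and $\hat\vartheta$ is independent of the noise in the first block. Rotate the first block by $-\hat\vartheta$, apply the posterior mean for $\Gamma$, and rotate back. That posterior mean is bounded and continuous, so

$$\limsup_{P\to\infty}R_{\rm mean}\le3k+2q\le9k.$$

For the nearest pose, take the true parameter to be $0$ and fix the noise $\eta$. Any nearest point is within $2\|\eta\|$ of the truth. Its parameter is therefore $g+O(1/P)$ for some $g\in T_p$. Changing $g$ leaves the second block unchanged, so $g$ maximizes the first-block score over $T_p$ up to $O(1/P)$. The first block thus converges almost surely to the nearest pose for $\Gamma$. By Fatou's lemma,

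$$\liminf_{P\to\infty}R_{\rm near}\ge N/20.$$

Fix $P$ so large that $\mathrm{Gain}\ge cN/k$.

**From the torus to a circle.** Restrict to $\vartheta=\phi\,(1,J,\dots,J^{q-1})$, where $\phi\in\mathbb R/\mathbb Z$ and $J$ is an integer. Each fixed nontrivial character of the torus is nontrivial on this circle for all large $J$. The Haar measures of the circles therefore converge weakly to that of the torus, and their supports become dense.

Consequently, the posterior means converge pointwise. The nearest poses converge wherever the nearest torus pose is unique. Evaluating both errors at the true parameter $0$, we see by bounded convergence that they converge too. For large $J$, this gives an $\mathrm{SO}(2)$ orbit with $\mathrm{Gain}\ge c\sqrt{d/\log d}$. Rescaling to unit norm completes the proof. □

### D.2 Fixed-correspondence $\mathrm{SO}(3)$

*Proof of Theorem 2(2).* The posterior density of the rotation $R$ is proportional to $e^{\operatorname{tr}(K^\top R)}$, for a matrix $K$ determined by the query. Let $\hat R$ be any maximizer. First-order optimality makes $\hat R^\top K$ symmetric. Write $\hat R^\top K=V\operatorname{diag}(s_1,s_2,s_3)V^\top$ with $V\in\mathrm{SO}(3)$.

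Represent $\tilde R=V^\top\hat R^\top RV$ by a unit quaternion $(q_0,\dots,q_3)$. Then $\tilde R_{ii}=2(q_0^2+q_i^2)-1$, so the posterior density on the sphere has the form $\exp(\sum_j\lambda_jq_j^2)$ up to normalization. Since $\tilde R=I$ is a maximizer, $\lambda_0\ge\lambda_j$ for every $j$. Pairing points by exchanging $q_0$ and $q_j$ gives $\mathbb Eq_0^2\ge\mathbb Eq_j^2$ under the posterior. As the four squares sum to one,

$$\delta_i:=\mathbb E[\tilde R_{ii}\mid x]=2\,\mathbb E[q_0^2+q_i^2\mid x]-1\ge-\tfrac13.$$

The off-diagonal entries of $\mathbb E[\tilde R\mid x]$ vanish by sign symmetry.

Let $\Sigma=\sum_cy_cy_c^\top$, where $y_c$ runs over the scored channels of the prototype, and put $\sigma_i=(V^\top\Sigma V)_{ii}\ge0$. Given the query, the errors of the nearest pose and of the mean are, respectively,

$$2\sum_i\sigma_i(1-\delta_i)\qquad\text{and}\qquad\sum_i\sigma_i(1-\delta_i^2).$$

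The termwise ratio is $2/(1+\delta_i)\le3$. As $\beta\to0$, the matrix $K$ tends to zero in probability. Hence each $\delta_i$ does too, and the ratio of the errors tends to $2$. □

## E MASKS AND BANKS

*Proof of Theorem 3.* **Upper bound.** Let $\mathcal V=\mathbb E\|X'-\mathbb EX'\|^2$. The mean $\mathbb EX'$ is fixed by $G$, so the distance to it is constant on each orbit. Each orbit has weight $1/M$, so this squared distance is at most $M\mathcal V$. Hence $R_{\rm near}\le4M\mathcal V$.

For stored pairs $(z,z')$ and $(u,u')$, the minimum of the two query densities integrates to $2\overline\Phi(\sqrt\beta\|z-u\|/2)\ge2\overline\Phi(\sqrt\beta)$. The errors of any estimator at these two pairs therefore sum to at least $\|z'-u'\|^2\,\overline\Phi(\sqrt\beta)$. Averaging over two independent stored pairs gives $R_{\rm mean}\ge\mathcal V\,\overline\Phi(\sqrt\beta)$, which proves Eq. (9).

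**Hidden coordinates.** Apply Proposition 2 with $p=2$, $N=\lfloor\beta/2\rfloor$, and $k=\lfloor c_0N\rfloor$. Normalize the observed orbit as in Appendix C.3. Let $X'$ be a second, unobserved copy of the plain coordinates. Eq. (8) gives $\mathrm{Gain}\ge e^{ck^2/N}/640$, which is exponential in $\beta$.

**Two orbits.** Let $N=\lceil\beta\rceil$. For large $\beta$, the Gilbert–Varshamov bound gives a binary linear code of length $N$ with $L=2^{\lfloor\beta/100\rfloor}$ words and relative distance at least $0.4$. Regard its words as unit vectors $w\in\{\pm N^{-1/2}\}^N$, and let $e_0$ be an additional fixed unit coordinate. Store the orbits

$$\{e_0\}\qquad\text{and}\qquad\Big\{\tfrac78e_0+\tfrac{\sqrt{15}}8w\Big\}.$$

Each point of the second orbit is at squared distance $1/4$ from $e_0$. Its distinct points are at squared distance at least $3/8$ from one another.

When the truth is $e_0$, each competitor is closer to the query with probability $\overline\Phi(\sqrt\beta/4)$. The directions from $e_0$ to two competitors have inner product at most $1/4$, so both are closer with probability at most $e^{-\beta/20}$. For large $\beta$, Bonferroni's inequality gives

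$$R_{\rm near}\ge\tfrac18\big(L\,\overline\Phi(\sqrt\beta/4)-L^2e^{-\beta/20}\big)\ge cL\beta^{-1/2}e^{-\beta/32}.$$

The point priors are $1/2$ for $e_0$ and $1/(2L)$ for every other point. By the Bhattacharyya bound, the error probability of the most probable point is at most $\sum_{i<j}\sqrt{\pi_i\pi_j}\,e^{-\beta\|z_i-z_j\|^2/8}$, where $\pi_i$ is the prior of $z_i$. Each error costs at most $4$, so

$$R_{\rm mean}\le4\big(\sqrt L\,e^{-\beta/32}+Le^{-3\beta/64}\big)\le8\sqrt L\,e^{-\beta/32}.$$

Thus $\mathrm{Gain}\ge c\sqrt{L/\beta}$, which is exponential in $\beta$. □
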